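\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{color}
\usepackage[shortlabels]{enumitem}
\definecolor{NiceBlue}{rgb}{0.2,0.2,0.75}
\usepackage[colorlinks=true,linkcolor=NiceBlue,citecolor=NiceBlue]{hyperref}
\newcommand{\struc}[1]{{\color{NiceBlue}\emph{#1}}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\re}{\operatorname{Re}}
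\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\with}{\ : \ }
\allowdisplaybreaks

\begin{document}

\title{\bfseries The best projection method for any number of sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a convergent projection method for $N$ sets, with constant coefficients and any finite memory, needs at least $2N-2$ projections per iteration in order to terminate on all closed convex cones in the plane that share a nonzero point. We construct a method that attains this bound for every $N$. It terminates on all polyhedra in $\R^d$ whose intersection has dimension at least $d-1$. For $N=2$, the Douglas--Rachford method is the only method attaining the bound.

We also characterize the convergent methods that use each projection once and terminate on all strictly feasible polyhedral problems. It suffices to test $N$ halfspaces in $\R^N$, and the test reduces to an explicit condition on the coefficients.
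\end{abstract}

\section{Introduction}

A projection method looks for a common point of several closed convex sets by projecting onto them individually and taking linear combinations of the results. Usually a solution is obtained only in the limit, but the Douglas--Rachford method \cite{DR56,LM79} often reaches a fixed point exactly. Dao, Dressler, Liao, and Roshchina \cite{DDLR} proved that it does so, within a bounded number of steps, for any two closed convex cones in the plane that share a nonzero point. They also showed that this fails for every other member of a three-parameter family, and in this sense called Douglas--Rachford the best projection method. Their family consists of methods for two sets that store one vector. It leaves out inertial methods, Dykstra's method, primal-dual schemes, and all methods for three or more sets.

We make the comparison among \emph{all} methods with constant coefficients, for any number $N$ of sets and any finite memory. Finite convergence in the plane turns out to cost exactly $2N-2$ projections per iteration. We construct a method with this cost (Theorem~\ref{thm:sweep}), prove that no method does with fewer, and show that for two sets the only optimal method is Douglas--Rachford (Theorem~\ref{thm:lower}). In particular, for $N\geq3$ no convergent method that uses each projection once can inherit the property found in \cite{DDLR}. Such methods may still terminate when the intersection has interior, and we determine exactly which of them do (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:criterion}).

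Finite convergence has mostly been studied one method at a time. For strictly feasible linear inequalities it was proved by Motzkin and Schoenberg \cite{MS54} for a reflection method, and by Spingarn \cite{Spi85} for the method of partial inverses. Bauschke, Dao, Noll, and Phan \cite{BDNP16} extended Spingarn's argument to the Douglas--Rachford method for an affine subspace and a polyhedron under Slater's condition. Further cases are treated in \cite{BD17,LFP17,PVZ21}. The circumcentered-reflection method, whose coefficients depend on the iterates and which therefore lies outside our class, is studied in \cite{Lia24}.

Apart from \cite{DDLR}, the closest uniqueness result is due to Ryu \cite{Ryu20}. He proved that the relaxed Douglas--Rachford methods are the only splittings for two monotone operators that always converge, use each resolvent once, and store one vector. Later classifications concern the least possible memory and the methods attaining it \cite{MT23,MBG24,ACGN25}. We allow any memory, assume no form of nonexpansiveness, and require convergence only on polyhedral feasibility problems. To deal with the memory we describe a method by its transfer matrix, following \cite{LRP16,LU25}.

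\medskip
Section~\ref{sec:main} contains the definitions and the main results. We analyze the new method in Section~\ref{sec:sweep} and prove its optimality in Section~\ref{sec:lower}. Section~\ref{sec:strict} treats strictly feasible problems, and Section~\ref{sec:examples} applies the resulting criterion to known methods.

\medskip
Throughout, $N\geq2$. A \struc{problem} is a tuple $(C_1,\dots,C_N)$ of closed convex subsets of some $\R^d$ with nonempty intersection, whose points are the \struc{solutions}. It is \struc{polyhedral} if every $C_i$ is a polyhedron, and \struc{strictly feasible} if the intersection has nonempty interior. We write $P_C$ for the projection onto a nonempty closed convex set $C$ and $R_C=2P_C-\Id$ for the reflection. Recall the angle characterization
\begin{equation}\label{eq:angle}
p=P_C(p+v)\quad\iff\quad p\in C\ \text{ and }\ \langle v,q-p\rangle\leq0\ \text{ for all }q\in C.
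\end{equation}
Matrices act on tuples of vectors by $(As)_i=\sum_jA_{ij}s_j$, and $\one$ is the column of ones. On vectors, superscripts count iterations.

\section{Projection Methods with Memory and the Main Results}\label{sec:main}

\begin{definition}[Projection method]\label{def:method}
A \struc{projection method} for $N$ sets, with \struc{memory} $m$ and $M$ projections per iteration, consists of a surjection $\iota\colon\{1,\dots,M\}\to\{1,\dots,N\}$ and matrices $E\in\R^{m\times m}$, $F\in\R^{m\times M}$, $Q\in\R^{M\times m}$, $L\in\R^{M\times M}$, where $L$ is strictly lower triangular. Given a problem in $\R^d$, its operator $T$ on $(\R^d)^m$ is defined by
\begin{equation}\label{eq:method}
y=Qs-Lv,\qquad p_j=P_{C_{\iota(j)}}(y_j),\qquad v_j=y_j-p_j,\qquad T(s)=Es-Fv.
\end{equation}
The method is \struc{frugal} if $M=N$, in which case we number the sets so that $\iota(j)=j$.
\end{definition}

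The \struc{queries} $y_j$, projections $p_j$, and \struc{residuals} $v_j$ are computed in the order $j=1,\dots,M$. Any iteration built from projections and fixed linear combinations has this form. An \struc{orbit} is a sequence $s^{k+1}=T(s^k)$ with arbitrary $s^0$, and $y^k,p^k,v^k$ denote the quantities computed from $s^k$.

The method is \struc{convergent} if there is a fixed linear combination of the components of $s$ and $v$, called the \struc{output}, such that on every polyhedral problem every orbit converges and its outputs converge to a solution. It \struc{converges finitely} on a problem if every orbit reaches $\Fix T$. We call it \struc{finite in the plane} if it converges finitely whenever $C_1,\dots,C_N\subseteq\R^2$ are closed convex cones with a common nonzero point. By \cite{DDLR}, the Douglas--Rachford operator
\[
T_{C_1,C_2}\coloneqq\tfrac12(\Id+R_{C_2}R_{C_1})
\]
defines a method that is finite in the plane.

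Two familiar extensions to more sets do not have these properties. The operator $\frac12(\Id+R_{C_3}R_{C_2}R_{C_1})$ has fixed points that do not yield solutions \cite{ABT14}. The cyclic Douglas--Rachford method \cite{BT14} reduces to cyclic projections when started in $C_1$. We instead pass through the sets forwards and then backwards, with one auxiliary vector for each intermediate set.

\begin{definition}[Two-sweep method]\label{def:sweep}
Write $s=(q,a_2,\dots,a_{N-1})\in(\R^d)^{N-1}$. Let $R_1$, $R_N$, and $R_i^\pm$ for $1<i<N$ be the reflections in the closed convex sets
\[
\{s\with q\in C_1\},\qquad \{s\with q\in C_N\},\qquad \{s\with q\pm a_i\in C_i\}.
\]
The \struc{two-sweep method} has output $P_{C_1}(q)$ and operator
\[
T=\tfrac12(\Id+W),\qquad W\coloneqq R_2^-\cdots R_{N-1}^-\,R_N\,R_{N-1}^+\cdots R_2^+\,R_1.
\]
\end{definition}

Each reflection needs one projection. For $i\in\{1,N\}$, the map $R_i$ replaces $q$ by $q-2v$, where $v=(\Id-P_{C_i})(q)$. The map $R_i^\pm$ acts by
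\begin{equation}\label{eq:lifted}
(q,a_i)\mapsto(q-v,\ a_i\mp v),\qquad v=(\Id-P_{C_i})(q\pm a_i).
\end{equation}
Thus the method has memory $N-1$ and uses $2N-2$ projections. For $N=2$ it is the Douglas--Rachford method.

\begin{theorem}\label{thm:sweep}
Apply the two-sweep method to a problem $(C_1,\dots,C_N)$ in $\R^d$.
\begin{enumerate}
\item\label{sweep:conv} Every orbit converges, and its outputs converge to a solution.
\item\label{sweep:finite} If the problem is polyhedral and $\dim(C_1\cap\dots\cap C_N)\geq d-1$, then the convergence is finite.
\item\label{sweep:uniform} If, in addition to the hypotheses of \ref{sweep:finite}, the sets are cones, then the number of steps has a bound independent of the starting point.
\end{enumerate}
In particular, the two-sweep method is finite in the plane.
\end{theorem}

\begin{remark}
No convergent method satisfies \ref{sweep:finite} with $d-2$ in place of $d-1$. Indeed, for the lines $\eta=0$ and $\eta=1-\theta\xi$ in the $(\xi,\eta)$-plane, $T$ is an affine map of $\R^{2m}$. An orbit that reaches $\Fix T$ therefore does so within $2m$ steps. Starting from $s^0=0$, the output after $2m$ steps stays bounded as $\theta\downarrow0$, while the solution $(1/\theta,0)$ does not.
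\end{remark}

The next result shows that the number of projections cannot be reduced, however much memory is available.

\begin{theorem}\label{thm:lower}
Consider a convergent projection method for $N$ sets that is finite in the plane.
\begin{enumerate}
\item\label{lower:count} At most two of the sets are used only once per iteration. Hence $M\geq2N-2$, and for $N\geq3$ the method is not frugal.
\item\label{lower:unique} If $M=N=2$, then the method is the Douglas--Rachford method. Precisely, one of the following two alternatives holds for all problems, all orbits, and all $k\geq m$:
\begin{align*}
y_2^k&=R_{C_1}(y_1^k)\quad\text{and}\quad y_1^{k+1}=T_{C_1,C_2}(y_1^k),\qquad\text{or}\\
y_1^{k+1}&=R_{C_2}(y_2^k)\quad\text{and}\quad y_2^{k+1}=T_{C_2,C_1}(y_2^k).
\end{align*}
\end{enumerate}
\end{theorem}

It remains to ask what frugal methods can achieve. The \struc{transfer matrix} of a frugal method is the rational $N\times N$ matrix
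\[
H(z)\coloneqq I+L+Q(zI-E)^{-1}F.
\]
We show in Section~\ref{sec:transfer} that, for a convergent frugal method, $\Pi\coloneqq\lim E^k$ exists and $Q\Pi=\one\ell$ for a row vector $\ell$. We call $x^k\coloneqq\ell s^k\in\R^d$ the \struc{center} of $s^k$. For the Douglas--Rachford method it is the iterate itself.

The \struc{halfspace problem} with normals $u_1,\dots,u_N$ consists of the sets $\{x\with\langle u_i,x\rangle\leq0\}$, where $u_i=0$ is allowed. It is strictly feasible exactly when the tuple $(u_i)$ is \struc{one-sided}, meaning that some $e$ satisfies $\langle u_i,e\rangle<0$ for all nonzero $u_i$. An orbit is \struc{geometric} if $s^k=t^ks^0$ with $s^0\neq0$ and $0<t<1$.

\begin{theorem}\label{thm:criterion}
For a convergent frugal method, the following are equivalent.
\begin{enumerate}
\item\label{crit:orbit} No strictly feasible halfspace problem in $\R^N$ has a geometric orbit.
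\item\label{crit:matrix} The matrix $E$ has no eigenvalue in $(0,1)$, and
\begin{equation}\label{eq:criterion}
\min_{1\leq i\leq N}\big\langle (H(t)V)_i,V_i\big\rangle<0\quad\text{for all }t\in(0,1)\text{ and all one-sided }V\neq0.
\end{equation}
\end{enumerate}
Suppose these conditions hold, and consider a convergent orbit of a strictly feasible problem in any dimension. Then its centers converge superlinearly to a solution $\bar x$, in the sense that $\|x^k-\bar x\|^{1/k}\to0$. If each $C_i$ agrees with a polyhedron near $\bar x$, then $x^k=\bar x$ and $v^k=0$ for all large $k$.
\end{theorem}

Condition \eqref{eq:criterion} depends only on the Gram matrix of $V$, so it may be checked for $V\in(\R^N)^N$.

\begin{corollary}\label{cor:criterion}
For a convergent frugal method, the following are equivalent.
\begin{enumerate}
\item It converges finitely on every strictly feasible polyhedral problem in every dimension.
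\item It converges finitely on every strictly feasible halfspace problem in $\R^N$.
\item All eigenvalues of $E$ lie in $\{0,1\}$, and \eqref{eq:criterion} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (i) implies (ii). Under (ii), taking all normals to be zero gives $T=E$, so the eigenvalues of $E$ lie in $\{0,1\}$. Geometric orbits never reach $\Fix T$, so Theorem~\ref{thm:criterion} gives \eqref{eq:criterion}. Under (iii), the theorem gives $s^{k+1}=Es^k$ for large $k$. Since $E^k$ converges and the eigenvalues lie in $\{0,1\}$, we have $E^{m+1}=E^m$, and (i) follows.
\end{proof}

For two sets, the planar model of \cite{DDLR} is therefore a complete test for termination on strictly feasible polyhedral problems in all dimensions.

\section{Finite convergence of the two-sweep method}\label{sec:sweep}

In this section $T$ and $W$ are as in Definition~\ref{def:sweep}. For linear subspaces, the forward sweep is an orthogonal dilation of a product of projections, a device familiar from block encodings \cite{GSLW19}, and the backward sweep inverts it up to signs. Reflections in general convex sets are not invertible, so we first check that the fixed points still give solutions.

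\subsection{The fixed points}

\begin{lemma}\label{lem:fixed}
If $s\in\Fix W$, then $P_{C_1}(q)$ is a solution. Conversely, let $x$ be a solution and let $u_1,\dots,u_N$ satisfy $P_{C_i}(x+u_i)=x$ and $\sum_iu_i=0$. Then $W$ has a fixed point at which every projection onto $C_i$ has value $x$ and residual $u_i$.
\end{lemma}
\begin{proof}
Let $s\in\Fix W$. As $a_i$ returns to its initial value, \eqref{eq:lifted} shows that $R_i^+$ and $R_i^-$ produce the same residual. Denote the residual belonging to $C_i$ by $u_i$, and put $\sigma_i=u_1+\dots+u_i$. As $q$ returns to its initial value, $2\sigma_N=0$.

Let $x=P_{C_1}(q)=q-u_1$. The first component of the state equals $x-\sigma_1$ after $R_1$ and $x-\sigma_i$ after $R_i^+$. The projection onto $C_N$ is thus $x-\sigma_N=x$, and after $R_N$ the first component is $x+\sigma_{N-1}$. Just before $R_i^-$, the two relevant components are $x+\sigma_i$ and $a_i-u_i$. Hence the two projections onto $C_i$ are
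\[
x+(a_i-\sigma_i)\qquad\text{and}\qquad x-(a_i-\sigma_i).
\]
Their midpoint $x$ lies in $C_i$ by convexity, so $x$ is a solution.

For the converse take $q=x+u_1$ and $a_i=\sigma_i$. The same computation shows successively that each query to $C_i$ equals $x+u_i$, and that the state returns to its initial value.
\end{proof}

\subsection{Reduction to a single hyperplane}

We use a fact due to Spingarn, in the form given in \cite[Lemma~2.3]{BDNP16}. If $K$ is a nonempty convex cone in a Euclidean space, then there is a point $g$ in the relative interior of $K$ such that $\langle g,\cdot\rangle$ is nonnegative on $\overline K$ and positive on $\overline K\setminus(-\overline K)$. The averaging argument in the next proof is also adapted from \cite{Spi85,BDNP16}.

\begin{lemma}\label{lem:equality}
For every convergent orbit of a polyhedral problem there is a $k_0$ such that
\[
\|W(s^k)-s^*\|=\|s^k-s^*\|\qquad\text{for all }k\geq k_0\text{ and all }s^*\in\Fix W.
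\]
\end{lemma}
\begin{proof}
Let $\bar s\in\Fix W$ be the limit. The reflection in a polyhedron is an isometry on each of finitely many closed sets covering the space, namely those on which it agrees with the reflection in the affine hull of a face. It therefore preserves the distance from a given point to all sufficiently close points. Apply this to each factor of $W$. After discarding finitely many terms, we get $\|W(s^k)-\bar s\|=\|s^k-\bar s\|$ for all $k\geq0$.

For $k\geq1$ put $h^k=s^k-\bar s$ and $g^k=s^{k-1}-s^k$. Then
\[
s^{k-1}-\bar s=h^k+g^k,\qquad W(s^{k-1})-\bar s=h^k-g^k,
\]
so $\langle h^k,g^k\rangle=0$. Since $W$ is nonexpansive, $\langle h^j-h^k,g^j-g^k\rangle\geq0$, that is, $\langle h^j,g^k\rangle+\langle h^k,g^j\rangle\leq0$. Consequently,
\begin{equation}\label{eq:average}
\Big\langle\sum_k\mu_kg^k,\sum_k\mu_kh^k\Big\rangle\leq0\qquad\text{for all finitely supported }\mu\geq0.
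\end{equation}
Let $K$ be the set of finite nonnegative combinations of the $g^k$, and choose $g$ as above. Since $g$ is in the relative interior, $g-\varepsilon g^1\in K$ for small $\varepsilon>0$. So $g=\sum_k\mu_kg^k$ with $\mu\geq0$ and $\mu_1>0$. Each $h^k=\sum_{j>k}g^j$ lies in $\overline K$. Thus \eqref{eq:average} forces $\langle g,h^1\rangle=0$, which gives $h^1\in-\overline K$.

Now let $s^*\in\Fix W$. For $k\geq1$,
\[
0\leq\|s^{k-1}-s^*\|^2-\|W(s^{k-1})-s^*\|^2=4\langle g^k,\bar s-s^*\rangle.
\]
The functional $\langle\cdot,\bar s-s^*\rangle$ is therefore nonnegative on $\overline K$, and so it vanishes at $h^1=\sum_{k\geq2}g^k$. Hence it vanishes at every $g^k$ with $k\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}\ref{sweep:conv} and \ref{sweep:finite}]
The map $W$ is nonexpansive, and it has a fixed point by Lemma~\ref{lem:fixed} with $u_i=0$. By the Krasnosel'ski\u{\i}--Mann theorem \cite[Section~5.2]{BC17}, every orbit of $T$ converges to a point of $\Fix W$. Lemma~\ref{lem:fixed} now gives \ref{sweep:conv}.

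For \ref{sweep:finite}, let $k\geq k_0$ and let $s^*$ be the fixed point associated with $x$ and $(u_i)$ in Lemma~\ref{lem:fixed}. Suppose that one of the reflections, in the evaluation of $W(s^k)$, uses a projection $p$ onto $C_i$ with residual $v$. By \eqref{eq:lifted}, it decreases the squared distance between the images of $s^k$ and $s^*$ by $2\langle p-x,v-u_i\rangle$, or by twice this amount if $i\in\{1,N\}$. This inner product is the sum of $\langle v,p-x\rangle$ and $\langle u_i,x-p\rangle$, both nonnegative by \eqref{eq:angle}. Lemma~\ref{lem:equality} therefore yields
\begin{equation}\label{eq:orth}
\langle v,p-x\rangle=0\qquad\text{and}\qquad\langle u_i,p-x\rangle=0
\end{equation}
for all admissible $x$ and $(u_i)$. By the first identity and \eqref{eq:angle}, every solution maximizes $\langle v,\cdot\rangle$ over $C_i$. In particular, $v=0$ if $\Int C_i$ contains a solution. This settles the case of an intersection of dimension $d$.

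Otherwise the affine hull of the intersection is a hyperplane $A$, and every such $v$ is orthogonal to $A$. The method commutes with isometries, so assume $A=\R^{d-1}\times\{0\}$. Let $x$ be in the relative interior of the intersection. Let $I_+$ and $I_-$ index the sets contained in the closed upper and lower halfspace of $A$, respectively. If $i\notin I_-$, then by convexity $C_i$ contains all points above $A$ close to $x$, and symmetrically for $I_+$. As the intersection lies in $A$, both $I_+$ and $I_-$ are nonempty. Moreover, $x\in\Int C_i$ for $i\notin I_+\cup I_-$, so these sets produce zero residuals.

With $e_d$ the last coordinate vector and $1_{I_\pm}$ the indicator functions of $I_\pm$, take
\[
u_i=\Big(\frac{1_{I_-}(i)}{|I_-|}-\frac{1_{I_+}(i)}{|I_+|}\Big)e_d.
\]
These vectors are admissible in Lemma~\ref{lem:fixed}. If $i$ lies in exactly one of $I_\pm$, the second identity in \eqref{eq:orth} gives $p\in A$. If $i$ lies in both, then $p\in C_i\subseteq A$. Since $v\perp A$, in either case $p$ is the projection of the query onto $A$. From step $k_0$ on, our orbit is thus an orbit of a problem in which each set is $A$ or $\R^d$.

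This problem splits into $d$ scalar problems with sets $\{0\}$ or $\R$. For such a scalar problem, $R_1$ and $R_N$ are diagonal matrices with entries $\pm1$. The maps $R_i^+$ and $R_i^-$ are either both the identity, or they send $(q,a_i)$ to $(-a_i,-q)$ and $(a_i,q)$, respectively. All factors of $W$ are therefore signed permutation matrices, and the transpositions of the backward sweep cancel those of the forward sweep. So $W$ is diagonal with entries $\pm1$, and $T^2=T$. We conclude that $s^{k_0+2}=s^{k_0+1}$.
\end{proof}

\subsection{The uniform bound}

For polyhedral cones, $T$ is firmly nonexpansive and \struc{piecewise linear}, that is, linear on each of finitely many polyhedral cones covering the space. Theorem~\ref{thm:sweep}\ref{sweep:uniform} thus follows from the next lemma.

\begin{lemma}
Let $T\colon\R^n\to\R^n$ be firmly nonexpansive and piecewise linear. If every orbit reaches $\Fix T$, then the number of steps needed is bounded.
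\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\bar s\neq0$ be a fixed point. For small $h$ we have $T(\bar s+h)=\bar s+T'(h)$, where the directional derivative $T'$ is again firmly nonexpansive and piecewise linear. Balls around $\bar s$ are invariant under $T$, so all orbits of $T'$ terminate. Positive homogeneity of $T$ gives $T'(h+\tau\bar s)=T'(h)+\tau\bar s$ for all $\tau\in\R$. Being nonexpansive and fixing the line $\R\bar s$, the map $T'$ preserves $\bar s^\perp$. By induction, the number of steps is bounded for $T'$, and hence for $T$ near $\bar s$.

Next we use an observation from \cite[Section~3.2]{DDLR}. If $y=T(s)$ and $T(y)=0$, then firm nonexpansiveness at $s$ and $\tau y$ gives $(1+\tau)\|y\|^2\leq\langle s,y\rangle$ for all $\tau>0$, so $y=0$. Thus the orbit of each unit vector in the closed cone $T(\R^n)$ ends at a nonzero fixed point. By continuity and the first paragraph, the number of steps is bounded near each such vector. Compactness and homogeneity complete the proof.
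\end{proof}

\section{Fewer projections are not enough}\label{sec:lower}

Setting $C_i=\R^d$ makes the residuals of $C_i$ vanish. Doing this for all $i$ outside a given index set, and deleting the corresponding projections, we obtain a method for fewer sets. This \struc{restriction} inherits convergence and finiteness in the plane. To prove Theorem~\ref{thm:lower}, it therefore suffices to identify the frugal methods for two sets and to exclude those for three. Throughout this section the method is frugal and convergent.

\subsection{The transfer matrix near $z=1$}\label{sec:transfer}

The first lemma is an analogue, for sets, of an argument in \cite{Ryu20}.

\begin{lemma}\label{lem:consensus}
For every problem, $p_1=\dots=p_N$ at every fixed point of $T$.
\end{lemma}
\begin{proof}
Let $q$ be a solution. Embed $\R^d$ in $\R^{d+1}$ with unit normal $e$, and replace $C_i$ by the segment $[p_i,q+e]$. By \eqref{eq:angle}, the given fixed point remains fixed, with the same projections. The new problem is polyhedral, so the output lies in every segment. It also lies in $\R^d$, and hence equals every $p_i$.
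\end{proof}

If all sets equal $\R$, then $T=E$. So $\Pi=\lim E^k$ exists, and Lemma~\ref{lem:consensus} gives $Q\Pi=\one\ell$, where $\ell E=\ell$. Put $c=\ell F$, $E_0=E-\Pi$, and $F_0=(I-\Pi)F$. The eigenvalues of $E_0$ lie in the open unit disc, and the nonzero ones are eigenvalues of $E$. We have
\begin{gather}
x^{k+1}=x^k-\sum_ic_iv_i^k,\label{eq:center}\\
H(z)=\frac{\one c}{z-1}+H_0(z),\qquad H_0(z)\coloneqq I+L+Q(zI-E_0)^{-1}F_0.\label{eq:split}
\end{gather}

\begin{lemma}\label{lem:exponential}
Suppose that $z\in\mathbb C$ is not an eigenvalue of $E$, and that $u_i\in\R^d$ and $\nu_i\in\mathbb C$ satisfy
\[
\sum_jH_{ij}(z)\langle u_i,u_j\rangle\nu_j=0\quad\text{for all }i,\qquad V\coloneqq(\nu_iu_i)_i\neq0.
\]
Then $|z|\leq1$. If $z\in(0,1)$ and all $\nu_i\geq0$, then the halfspace problem with normals $u_i$ has a geometric orbit.
\end{lemma}
\begin{proof}
Put $s^k=-z^k(zI-E)^{-1}FV$, $v^k=z^kV$, and $p^k=-z^kH(z)V$. These satisfy $s^{k+1}=Es^k-Fv^k$ and $p^k+v^k=Qs^k-Lv^k$. Also, $p_i^k$ is orthogonal to $u_i$, and $v_i^k$ is a multiple of $u_i$. The real and imaginary parts of $s^k$ are thus orbits for the subspaces $u_i^\perp$. Their residuals must converge, so $|z|\leq1$. If $z\in(0,1)$ and $\nu\geq0$, then \eqref{eq:angle} shows that $s^k$ is also an orbit for the halfspaces. Here $s^0\neq0$ because $v^0\neq0$.
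\end{proof}

For $S\subseteq\{1,\dots,N\}$, let $T_S$ be the operator of the scalar problem with $C_i=\{0\}$ for $i\in S$ and $C_i=\R$ otherwise. Let $H_S$ and $D_S$ be the principal submatrices of $H$ and $I+L$ indexed by $S$, and let $F_S$ and $Q_S$ consist of the corresponding columns and rows. Then $T_S=E-F_SD_S^{-1}Q_S$ and $\det D_S=1$. The Schur complement formulas give
\begin{align}
\det H_S(z)&=\frac{\det(zI-T_S)}{\det(zI-E)},\label{eq:minor}\\
H_S(z)^{-1}&=D_S^{-1}-D_S^{-1}Q_S(zI-T_S)^{-1}F_SD_S^{-1}.\notag
\end{align}
The powers of $T_S$ converge. Hence the entries of $H_S^{-1}$ have at most simple poles at $z=1$. Also, $H_{ii}$ has no zero or pole in $(1,\infty)$, and it is positive there because $H_{ii}(\infty)=1$.

\begin{lemma}\label{lem:pole}
Suppose that no strictly feasible halfspace problem in $\R^2$ has a geometric orbit. Then all $c_i>0$. Moreover, for $i\neq j$ and $z\to1$, the ratio $H_{ji}/H_{ii}$ tends to $1$ and $\det H_{\{i,j\}}$ has a finite nonzero limit.
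\end{lemma}
\begin{proof}
Take $C_i=\{1\}$, all other sets equal to $\R$, and $s^0=0$. For $z>1$ write $\hat p=\sum_kz^{-k}p^k$, and similarly $\hat v$. Then \eqref{eq:method} gives $\hat p_j=-H_{ji}\hat v_i$ for every $j$. By Lemma~\ref{lem:consensus}, $p_j^k\to1$ for every $j$. Abel's theorem now yields $H_{ji}/H_{ii}=\hat p_j/\hat p_i\to1$ as $z\downarrow1$. It follows that the rational function
\[
\Delta\coloneqq1-\frac{H_{ij}H_{ji}}{H_{ii}H_{jj}}
\]
vanishes at $z=1$. It is not identically zero, as $\Delta(\infty)=1$.

Suppose that $\Delta(t)<0$ for real $t\neq1$ arbitrarily close to $1$. Choose such a $t$ that is neither an eigenvalue of $E$ nor a zero of $H_{ii}H_{jj}$. Take unit vectors $u_i,u_j\in\R^2$ with $\langle u_i,u_j\rangle^2=1/(1-\Delta(t))<1$, and let the other normals be zero. The resulting $2\times2$ system in Lemma~\ref{lem:exponential} is singular, so it has a nonzero real solution. After changing the signs of the normals if necessary, this solution is nonnegative. The two normals are linearly independent, hence one-sided. The lemma gives $t<1$ and a geometric orbit, contrary to the hypothesis.

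Thus $\Delta$ has a zero of even order, at least two, at $z=1$. Both $H_{ii}$ and $1/(H_{ii}\Delta)$, which is an entry of $H_{\{i,j\}}^{-1}$, have at most simple poles there. This is possible only if $H_{ii}$ has a pole and the zero of $\Delta$ is exactly double. The residue $c_i$ is positive since $H_{ii}>0$ on $(1,\infty)$. The same holds for $j$, and $\det H_{\{i,j\}}=H_{ii}H_{jj}\Delta$ gives the last claim.
\end{proof}

\subsection{The case of two sets}

From now on we use the variable $w\coloneqq z/(z-1)$. The points $z=0,1,\infty$ correspond to $w=0,\infty,1$, and $|z|>1$ corresponds to $\re w>1/2$.

\begin{proposition}\label{prop:entries}
If the method is finite in the plane, then $H_{ii}=w$ for all $i$, and for $i<j$,
\begin{equation}\label{eq:pairs}
(H_{ij},H_{ji})=(w-1,\ w+1)\qquad\text{or}\qquad(H_{ij},H_{ji})=(w-w^{-1},\ w).
\end{equation}
\end{proposition}
\begin{proof}
The cones $\{0\}\times\R$ and $\R^2$ share a line, so every orbit of $T_S$ terminates. Its characteristic polynomial is therefore $z^{m-r_S}(z-1)^{r_S}$, where $r_S=\dim\Fix T_S$. By \eqref{eq:minor},
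\begin{equation}\label{eq:monomial}
\det H_S=w^{\,r_\varnothing-r_S}.
\end{equation}
Lemma~\ref{lem:pole} applies, and it determines the exponents for $|S|\leq2$. Namely, $H_{ii}=w$ and $\det H_{\{i,j\}}=1$, so
\[
H_{ij}H_{ji}=(w-1)(w+1).
\]
The eigenvalues of $E=T_\varnothing$ lie in $\{0,1\}$, so the entries of $H$ are Laurent polynomials in $w$. For $i<j$, the entry $H_{ij}$ vanishes at $w=1$, because $I+L$ is lower triangular. Hence $H_{ji}$ divides $w+1$ in $\R[w,w^{-1}]$, and has the form $\alpha w^n(w+1)$ or $\alpha w^n$. By Lemma~\ref{lem:pole}, $H_{ji}/w\to1$ as $w\to\infty$. This leaves only $w+1$ and $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\ref{lower:unique}]
Expand $H(z)=\sum_{l\geq0}A_lz^{-l}$ at infinity. Iterating \eqref{eq:method} gives
\[
p^k=QE^ks^0-\sum_{l=0}^kA_{k-l}v^l.
\]
For $k\geq m$ we have $E^k=\Pi$, so the first term is $\one x^0$. Note that $w=\sum_{l\geq0}z^{-l}$ and $w^{-1}=1-z^{-1}$. Also $c_1=c_2=1$, so $x^{k+1}=x^k-v_1^k-v_2^k$.

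In the first case of \eqref{eq:pairs}, we obtain $p_1^k=x^{k+1}+v_2^k$ and $p_2^k=x^{k+1}-v_1^k$. Therefore $y_1^k=x^k$ and
\[
y_2^k=y_1^k-2v_1^k=R_{C_1}(y_1^k),\qquad y_1^{k+1}=y_1^k-v_1^k-v_2^k=T_{C_1,C_2}(y_1^k).
\]
In the second case, $p_1^k=x^{k+1}+v_2^k-v_2^{k-1}$ and $p_2^k=x^{k+1}$. Therefore $y_2^k=x^{k+1}+v_2^k$ and
\[
y_1^{k+1}=y_2^k-2v_2^k=R_{C_2}(y_2^k),\qquad y_2^{k+1}=y_2^k-v_2^k-v_1^{k+1}=T_{C_2,C_1}(y_2^k).\qedhere
\]
\end{proof}

\subsection{The case of three sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\ref{lower:count}]
Suppose that three sets are used only once. Restricting to them gives a convergent frugal method with $N=3$ that is finite in the plane. With $\phi=1+w^{-1}$, Proposition~\ref{prop:entries} says that for $i<j$,
\[
H_{ij}=(w-1)\phi^{\varepsilon_{ij}},\qquad H_{ji}=(w+1)\phi^{-\varepsilon_{ij}},\qquad\varepsilon_{ij}\in\{0,1\}.
\]
Let $\varepsilon=\varepsilon_{12}+\varepsilon_{23}-\varepsilon_{13}$. Expanding the determinant gives
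\[
\det H=w^3-3w(w^2-1)+(w^2-1)\big[(w-1)\phi^{\varepsilon}+(w+1)\phi^{-\varepsilon}\big].
\]
The four possibilities are listed in Table~\ref{table:det}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$\varepsilon$&$-1$&$0$&$1$&$2$\\\hline
$\det H$&$4w-2-w^{-1}$&$w$&$w^{-1}$&$w-2+w^{-1}+w^{-2}$
\end{tabular}
\caption{Possible determinants for three sets.}\label{table:det}
\end{table}

At a fixed point of $T_{\{1,2\}}$, Lemma~\ref{lem:consensus} gives $y_3=p_3=p_1=0$. Such a point is also fixed by $T_{\{1,2,3\}}$. Hence $r_{\{1,2,3\}}\geq r_{\{1,2\}}=r_\varnothing$, and by \eqref{eq:monomial}, $\det H$ is a nonpositive power of $w$. Only $\det H=w^{-1}$ remains.

We show that this case contradicts convergence. For $\mu>1$, choose unit vectors $u_1,u_2,u_3\in\R^3$ with pairwise inner products $1/\mu$. The matrix $(\mu H_{ij}\langle u_i,u_j\rangle)$ is $H$ with its diagonal multiplied by $\mu$. Its determinant is
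\[
\det H+(\mu^3-1)w^3-3(\mu-1)w(w^2-1)=w^{-1}\big[(\mu+2)\sigma^2+3\sigma+1\big],
\]
where $\sigma=(\mu-1)w^2$. The quadratic has nonreal roots, with $|\sigma|=(\mu+2)^{-1/2}$ and $\re\sigma=-3/(2\mu+4)$. For the corresponding $w$ with positive real part,
\[
(\re w)^2=\frac{|\sigma|+\re\sigma}{2(\mu-1)}\longrightarrow+\infty\qquad\text{as }\mu\downarrow1,
\]
since the numerator tends to $1/\sqrt3-1/2>0$. For $\mu$ close to $1$, the matrix is thus singular at a nonreal $w$ with $\re w>1/2$, that is, at some $z$ with $|z|>1$. This contradicts Lemma~\ref{lem:exponential}.
\end{proof}

\begin{remark}
Two of the candidates in this proof are known algorithms. Taking all $\varepsilon_{ij}=0$ gives the transfer matrix of $\frac12(\Id+R_{C_3}R_{C_2}R_{C_1})$. Taking all $\varepsilon_{ij}=1$ gives that of the direct three-block ADMM, applied to the dual of the feasibility problem. That this ADMM can diverge was discovered by Chen, He, Ye, and Yuan \cite{CHYY16}. The proof shows that finiteness in the plane forces the same instability on every remaining candidate.
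\end{remark}

\section{Frugal methods on strictly feasible problems}\label{sec:strict}

We now prove Theorem~\ref{thm:criterion}. Positive real modes are known to govern the termination of linear loops; see \cite{Tiw04} and, for recent work, \cite{Loops}. Here the operator is nonlinear, and we extract such a mode by averaging the orbit.

\subsection{Geometric orbits and the matrix condition}

\begin{proof}[Proof that \ref{crit:orbit} and \ref{crit:matrix} are equivalent]
Assume \ref{crit:matrix}, and suppose that a strictly feasible halfspace problem has a geometric orbit with ratio $t$. Then $(tI-E)s^0=-Fv^0$, so $v^0\neq0$ and $p^0=-H(t)v^0$. The tuple $v^0$ is one-sided and $\langle p_i^0,v_i^0\rangle=0$ for all $i$. This contradicts \eqref{eq:criterion}.

Assume \ref{crit:orbit}. Taking all normals to be zero shows that $E$ has no eigenvalue in $(0,1)$. As $N\geq2$, Lemma~\ref{lem:pole} applies, so $c_i>0$ and $H_{ii}(t)\to-\infty$ as $t\uparrow1$. Lemma~\ref{lem:exponential}, with one nonzero normal, shows that $H_{ii}$ has no zero in $(0,1)$. Hence $H_{ii}<0$ on $(0,1)$.

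Suppose that \eqref{eq:criterion} fails for some $t$ and $V$, so that $\beta_i\coloneqq\langle(H(t)V)_i,V_i\rangle\geq0$ for all $i$. With $e_1,\dots,e_N$ the standard basis of $\R^N$, put
\[
u_i=\Big(V_i,\ \sqrt{-\beta_i/H_{ii}(t)}\;e_i\Big).
\]
Then $\sum_jH_{ij}(t)\langle u_i,u_j\rangle=0$ for all $i$. Since $u_i=0$ whenever $V_i=0$, the tuple $(u_i)$ is one-sided. Its span embeds isometrically in $\R^N$. Lemma~\ref{lem:exponential} with $\nu=\one$ now contradicts \ref{crit:orbit}.
\end{proof}

\subsection{Eliminating the memory}

For the rest of this section assume \ref{crit:orbit} and \ref{crit:matrix}, so that all $c_i>0$. Fix a convergent orbit of a strictly feasible problem. By Lemma~\ref{lem:consensus}, all $p_i^k$ converge to one solution $\bar x$.

Choose $e\neq0$ and $\delta>0$ such that every $C_i$ contains the closed ball of radius $2\delta$ around $\bar x+e$. By \eqref{eq:angle}, $\langle v_i^k,e\rangle+2\delta\|v_i^k\|\leq\langle v_i^k,p_i^k-\bar x\rangle$. After discarding finitely many terms, all residuals therefore lie in the closed convex cone
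\[
K\coloneqq\{v\in\R^d\with\langle v,e\rangle\leq-\delta\|v\|\}.
\]
Every tuple in $K^N$ is one-sided. By \eqref{eq:center}, $\delta\sum_ic_i\|v_i^k\|\leq\langle x^{k+1}-x^k,e\rangle$, so $v^k\to0$. The limit $\bar s$ of the orbit thus satisfies $\bar s=\Pi\bar s$ and $\one\bar x=Q\bar s=\one\ell\bar s$. This shows $x^k\to\bar x$. The numbers $\xi_k\coloneqq\langle\bar x-x^k,e\rangle$ decrease to zero, and
\begin{equation}\label{eq:control}
\|x^k-\bar x\|\leq\sum_{l\geq k}\sum_ic_i\|v_i^l\|\leq\xi_k/\delta.
\end{equation}

The state may converge more slowly than $\xi_k$, because $E$ may have negative or nonreal eigenvalues. A suitable convex combination of consecutive projections removes their effect.

\begin{lemma}\label{lem:filter}
There is a polynomial $\omega(z)=\sum_j\omega_jz^j$ with $\omega_j\geq0$ and $\omega(1)=1$ such that $\omega(z)H_0(z)=\sum_jG_jz^j$ is a matrix polynomial and
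\begin{equation}\label{eq:filter}
f^k\coloneqq\sum_j\omega_jp^{k+j}=\sum_j\big(\omega_j\one x^{k+j}-G_jv^{k+j}\big).
\end{equation}
In particular, $f_i^k\in C_i$.
\end{lemma}
\begin{proof}
No eigenvalue $\lambda$ of $E_0$ is a positive real number, so for each there is an $n=n(\lambda)\geq1$ with $\re\lambda^n\leq0$. The polynomial $(z^n-\lambda^n)(z^n-\bar\lambda^n)$ has nonnegative coefficients. Let $\omega$ be the normalized product of these polynomials over all eigenvalues, counted with multiplicity. Then $\det(zI-E_0)$ divides $\omega$, so $\omega(z)(zI-E_0)^{-1}$ is a matrix polynomial.

The sequence $b^k=(I-\Pi)s^k$ satisfies
\[
b^{k+1}-E_0b^k=-F_0v^k,\qquad p^k=\one x^k+Qb^k-(I+L)v^k.
\]
Apply the matrix polynomial to the first identity, with $z$ acting as the shift $k\mapsto k+1$. This expresses $\sum_j\omega_jb^{k+j}$ through the residuals. Substituting into the second identity gives \eqref{eq:filter}.
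\end{proof}

The state does not appear in \eqref{eq:angle}, \eqref{eq:center}, \eqref{eq:control}, or \eqref{eq:filter}. These relations are unchanged if we translate the sets, projections, and centers together. We may therefore assume $\bar x=0$. Then $x^k$, $v^k$, and $f^k$ are all $O(\xi_k)$.

\subsection{Superlinear and finite convergence}

In view of \eqref{eq:control}, the next two propositions complete the proof of Theorem~\ref{thm:criterion}.

\begin{proposition}\label{prop:superlinear}
We have $\xi_k^{1/k}\to0$.
\end{proposition}
\begin{proof}
Suppose that $t\coloneqq\limsup\xi_k^{1/k}$ lies in $(0,1]$. We average with almost geometric weights, in the manner of Patterson \cite{Pat76}. For $n\geq1$, choose $k_n$ with $\xi_{k_n}t^{-k_n}2^{k_n/n}\geq n$. Let $\alpha_{n,k}$ be proportional to $t^{-k}2^{-|k-k_n|/n}$ and normalized by $\sum_k\alpha_{n,k}\xi_k=1$. This series converges by the definition of $t$. Then
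\[
\alpha_{n,0}\leq1/n,\qquad\alpha_{n,k-1}/\alpha_{n,k}=t\,2^{\pm1/n},
\]
so $\alpha_{n,k}\to0$ as $n\to\infty$ for each fixed $k$. For a sequence $a^k=O(\xi_k)$, the averages $\Lambda_n(a)=\sum_k\alpha_{n,k}a^k$ are bounded, and
\begin{equation}\label{eq:shift}
\sum_k\alpha_{n,k}a^{k+1}-t\Lambda_n(a)=\sum_{k\geq1}(\alpha_{n,k-1}-t\alpha_{n,k})a^k-t\alpha_{n,0}a^0\longrightarrow0.
\end{equation}
Moreover, $\Lambda_n(a)\to0$ whenever $a^k=o(\xi_k)$.

Pass to a subsequence along which $\Lambda_n(x)\to X$ and $\Lambda_n(v)\to V$. Then $\langle X,e\rangle=-1$ and $V\in K^N$. From \eqref{eq:center}, \eqref{eq:filter}, and \eqref{eq:shift},
\[
(1-t)X=\sum_ic_iV_i,\qquad\Lambda_n(f)\to\omega(t)Y,\quad\text{where }Y\coloneqq\one X-H_0(t)V.
\]
As $\omega(t)>0$, the vector $Y_i$ lies in the closure of $\cone C_i$. For $q\in C_i$ we have $\langle v_i^k,q\rangle\leq\langle v_i^k,p_i^k\rangle=o(\xi_k)$, and so $\langle V_i,q\rangle\leq0$. Thus $\langle V_i,Y_i\rangle\leq0$ for all $i$.

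\emph{Case 1:} $t<1$. Then $V\neq0$, and $Y=-H(t)V$ by \eqref{eq:split}. This contradicts \eqref{eq:criterion}.

\emph{Case 2:} $t=1$. Then $\sum_ic_iV_i=0$ with $V_i\in K$, so $V=0$ and $Y_i=X$ for all $i$. Since $e\in\Int C_i$, we have $X+\varepsilon e\in\cone C_i$ for all $\varepsilon>0$. Each $C_i$ is convex and contains $0$, so a positive multiple of $X+\varepsilon e$ is a solution. On the other hand, every solution $q$ satisfies
\[
\langle x^k,q\rangle=\sum_{l\geq k}\sum_ic_i\langle v_i^l,q\rangle\leq\sum_{l\geq k}\sum_ic_i\|v_i^l\|\,\|p_i^l\|=o(\xi_k),
\]
so $\langle X,q\rangle\leq0$. Hence $\langle X,X+\varepsilon e\rangle\leq0$ for all $\varepsilon>0$. This gives $X=0$, contradicting $\langle X,e\rangle=-1$.
\end{proof}

\begin{proposition}
If each $C_i$ agrees with a polyhedron near $0$, then $v^k=0$ for all large $k$.
\end{proposition}
\begin{proof}
Each $C_i$ agrees with a cone near $0$, so $2p_i^k\in C_i$ for large $k$. By \eqref{eq:angle}, after discarding finitely many terms we have $\langle v_i^k,q\rangle\leq\langle v_i^k,p_i^k\rangle\leq0$ for all $q\in C_i$ and all $k$.

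By Proposition~\ref{prop:superlinear}, the series $\hat v(t)=\sum_kt^{-k}v^k$ converges for every $t>0$, as do the analogous series $\hat x(t)$ and $\hat f(t)$. We have $\hat v(t)\in K^N$ and $\langle\hat f_i(t),\hat v_i(t)\rangle\leq0$. Shifting a sequence by $j$ multiplies its series by $t^j$, up to a polynomial in $t$. So as $t\downarrow0$, relations \eqref{eq:center} and \eqref{eq:filter} give
\[
\hat x(t)=\frac{c\,\hat v(t)}{1-t}+O(1),\qquad\hat f(t)=-\omega(t)H(t)\hat v(t)+O(1).
\]
Hence there is a constant $\beta$ such that, for all $i$ and all small $t>0$,
\begin{equation}\label{eq:quadratic}
-\omega(t)\big\langle(H(t)\hat v(t))_i,\hat v_i(t)\big\rangle\leq\beta\|\hat v(t)\|.
\end{equation}
We may assume $K\neq\{0\}$. By \eqref{eq:criterion} and compactness, the function
\[
g(t)\coloneqq\min_{V\in K^N,\ \|V\|=1}\ \max_i\ \Big(-\omega(t)\big\langle(H(t)V)_i,V_i\big\rangle\Big)
\]
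is positive on $(0,1)$. It is also semialgebraic. A semialgebraic function of one variable is bounded by a power of the variable near $+\infty$ \cite[Section~2.6]{BCR98}. Applying this to $\tau\mapsto1/g(1/\tau)$, we find $r\in\N$ with $g(t)\geq t^r$ for small $t$. Now \eqref{eq:quadratic} gives $\|\hat v(t)\|\leq\beta t^{-r}$, and therefore
\[
\delta t^{-k}\|v_i^k\|\leq-\langle\hat v_i(t),e\rangle\leq\beta\|e\|\,t^{-r}.
\]
Letting $t\downarrow0$ shows that $v^k=0$ for all $k>r$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Two sets]
For $N=2$, condition \eqref{eq:criterion} holds if and only if, at every $t\in(0,1)$,
\[
H_{11}<0,\qquad H_{22}<0,\qquad\text{and either }\det H>0\text{, or }\det H=0\text{ and }H_{12}<0.
\]
A convergent member of the family studied in \cite{DDLR}, with relaxation parameters $\lambda,\mu\in(0,2]$ and averaging parameter $\kappa>0$, converges finitely on all strictly feasible polyhedral problems exactly when $\lambda=\mu=2$ and $\kappa\geq1/2$.
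\end{example}
\begin{proof}
Tuples with one nonzero component give the first two inequalities. Assume these, and let $V_1,V_2\neq0$ enclose an angle with cosine $\gamma\in(-1,1]$. Their lengths can be chosen to violate \eqref{eq:criterion} exactly when $\gamma H_{12}>0$ and $\gamma^2H_{12}H_{21}\geq H_{11}H_{22}$. This gives the last condition.

The family is defined by $y_1=s$, $y_2=s-\lambda v_1$, and $T(s)=s-\kappa(\lambda v_1+\mu v_2)$. With $\tau=\kappa/(1-t)$, which ranges over $(\kappa,\infty)$,
\[
H_{11}=1-\tau\lambda,\qquad H_{22}=1-\tau\mu,\qquad\det H=1-\tau(\lambda+\mu-\lambda\mu).
\]
Since $\lambda+\mu-\lambda\mu>0$ unless $\lambda=\mu=2$, the claim follows from Corollary~\ref{cor:criterion}.
\end{proof}

\begin{example}[Partial inverses]
Spingarn's method has $E=J$, $F=2J-I$, $Q=I$, and $L=0$, where $J=\one\one^\top/N$. Its transfer matrix $wJ+w^{-1}(I-J)$ is negative definite for $z\in(0,1)$. Corollary~\ref{cor:criterion} thus recovers the finite convergence results of \cite{Spi85} and \cite[Corollary~4.1]{BDNP16}.
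\end{example}

\begin{example}[Graph methods]
Take a connected graph on $\{1,\dots,N\}$ with degrees $d_i$ and Laplacian $ZZ^\top$, where $Z\in\R^{N\times(N-1)}$. The graph Douglas--Rachford method with this state graph and the same base graph is
\[
d_iy_i=(Zs)_i+2\sum_{j<i,\ j\sim i}p_j,\qquad T(s)=s-\theta Z^\top p.
\]
It is convergent for $\theta\in(0,2)$ \cite{BCN24}. For every graph, the conditions of Theorem~\ref{thm:criterion} hold exactly when $\theta\geq1$. So for $\theta\in[1,2)$ the centers reach a solution of every strictly feasible polyhedral problem in finitely many steps.
\end{example}
\begin{proof}
For a halfspace problem, $0=\sum_id_i\langle v_i,p_i\rangle=\langle s,Z^\top p\rangle-\|Z^\top p\|^2$. Along a geometric orbit $\theta Z^\top p=(1-t)s$, which forces $t=1-\theta$ and hence $\theta<1$. Conversely, take $C_1=\R$, $C_i=(-\infty,0]$ for $i>1$, and $s=Z^\top e_1$. Then $y_1=1$ and all $y_i\geq0$. So $p=e_1$ and $T(s)=(1-\theta)s$, which gives a geometric orbit for $\theta<1$.
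\end{proof}

\section{Conclusion and Outlook}

Among convergent methods with constant coefficients, finite convergence in the plane requires $2N-2$ projections per iteration, and this number suffices. For two sets, Douglas--Rachford is the unique optimal method, whatever memory its competitors use. On strictly feasible polyhedral problems, the termination of a frugal method is decided by $N$ halfspaces in $\R^N$.

We have not classified the optimal methods for $N\geq3$, and we do not know an exact analogue of Theorem~\ref{thm:criterion} for methods that repeat projections. Our lower bound also uses that the coefficients are constant and that every initial state is allowed. It would be interesting to know whether varying the coefficients, or prescribing the initialization, can reduce the number of projections.

\end{document}
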